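\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BM}{\mathbb{B}}
\newcommand{\pto}{\overset{\mathbb{P}}{\to}}
\newcommand{\wto}{\rightsquigarrow}

\title{Stochastic Approximation in Nonlinear GMM Models:\\
A Short Proof of the SLIM Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Kim, Lee, Seo, Song, and Zhong showed that SLIM, their mini-batch algorithm for nonlinear GMM, is consistent from any bounded starting value and obeys a functional central limit theorem jointly with the full-sample estimator, although the criterion need not be convex. We give a short proof of these results and of their counterpart for the efficient refinement. The main step is a deterministic inequality that bounds the iterates, divided by the learning rate, by the oscillation of the accumulated noise over short windows. No auxiliary linear algorithm, estimates of matrix products, higher-moment inequalities, or stable martingale limit theorem are needed. The proof uses only second moments, whereas the original functional limit theorem requires more than four.

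\smallskip
\noindent\textbf{Keywords}: generalized method of moments, Polyak--Ruppert averaging, functional central limit theorem, random scaling
\end{abstract}

\section{Introduction}

Averaging the iterates of a \citet{RM} algorithm produces an asymptotically normal estimator \citep{Ruppert,PJ}. When the whole path of partial sums has a Brownian limit, that path can also be used to studentize the average. This is the basis of random-scaling inference \citep{LLSS}.

\citet{SLIM} bring this approach to the generalized method of moments (GMM) of \citet{Hansen}. Their algorithm, SLIM, resamples a dataset of size $n$ for $N$ steps with learning rate $\gamma_t=\gamma_0t^{-a}$. Their main result, given in their Theorems 1--3, is that SLIM is consistent without a consistent starting value or a convex criterion, and that its computational error has a Brownian limit independent of the sampling error. Their Theorem 4 extends this to an efficient second stage. This paper gives a short, self-contained proof of all four theorems under weaker assumptions.

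The original proof follows \citet{PJ}. It couples the algorithm to a linear recursion with some matrix $J$ and noise $\xi_s$, solves that recursion, and arrives at the remainder
\begin{equation}\label{eq:old}
\sum_{s=1}^{m}\Big\{\gamma_s\sum_{i=s}^{m}\prod_{j=s+1}^{i}(I-\gamma_jJ)-J^{-1}\Big\}\xi_s .
\end{equation}
This must be $o_p(\sqrt N)$ uniformly in $m\le N$, but it is not a martingale in $m$. Like \citet{LLSS}, \citet{SLIM} take a union bound over $m$, which leads them to assume moments of order greater than $2/(1-a)$. For other algorithms, \citet{LLCZ} and \citet{LLZ23} need only a moment of some order greater than two; the latter paper proves a separate lemma to control such endpoint-dependent sums. \citet{LLZ26} obtain convergence rates from the same decomposition. Within GMM, \citet{Nguyen} treats an online Gauss--Newton algorithm by a blocking argument that needs four moments when $a>2/3$. Joint limits for sampling and computational error with simulated scores appear in \citet{SAUSS} and \citet{Mendes}.

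Our proof never solves the recursion, so \eqref{eq:old} does not arise. To see the idea, take the scalar model $x_t=x_{t-1}-\gamma(Jx_{t-1}+\xi_t)$ with a constant step. Put $y_t=x_t/\gamma$ and $S_m=\sum_{t\le m}\xi_t$. The recursion can be written in two ways:
\begin{equation}\label{eq:idea}
J\sum_{t=0}^{m-1}x_t+S_m=y_0-y_m,
\qquad
y_t=(1-\gamma J)y_{t-1}-(S_t-S_{t-1}).
\end{equation}
The first identity shows that the whole error is a boundary term. The second shows that $y_t$ forgets its past in about $1/\gamma$ steps, so its size is governed by the oscillation of $S$ over windows of that length. Lemma~\ref{lem:track} makes this precise by subtracting a moving average. In the actual algorithm, the windows have length $O(N^a)=o(N)$. The oscillation is therefore $o_p(\sqrt N)$ by Donsker's theorem for the noise, which is needed in any case to identify the limit.

Several ingredients are familiar. Dividing by the learning rate and summing by parts is a standard way to study the terminal average \citep[e.g.,][]{BM,LM}. Transferring an invariance principle from the noise to the algorithm is an older idea; see \citet{Walk} and, for averages, \citet{Pechtl} and \citet{DR}. Lemma~\ref{lem:track} is a discrete relative of the pathwise argument for the high-friction limit of the Ornstein--Uhlenbeck process in \citet{Nelson}. Our descent inequality, of the type studied by \citet{RS}, and our elementary GMM bounds are essentially those of \citet{SLIM}. Supermartingale localization is classical \citep{KY}, as is conditioning on the data sequence to obtain a resampling limit \citep{BF}. Our contribution is to combine these tools so that the uniform remainder requires no probabilistic estimate of its own.

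Section~\ref{sec:setting} recalls the model and the algorithm. Section~\ref{sec:theory} states the first-order results, Section~\ref{sec:efficient} treats the refinement, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} derives the theorems from five lemmas, which are stated in Appendix~\ref{app:setup} and proved in Appendix~\ref{app:lemmas}.

\section{SLIM for Nonlinear GMM}\label{sec:setting}

\subsection{Setting}

Let $z_1,z_2,\ldots$ be i.i.d. The moment function $g(z,\theta)$ is defined for $\theta\in\Theta\subseteq\mathbb R^d$ and has Jacobian $G(z,\theta)=\partial g(z,\theta)/\partial\theta'$. All dimensions are fixed. Write $\bar g_n(\theta)$ and $\bar G_n(\theta)$ for the averages over $z_1,\ldots,z_n$. For a symmetric positive semidefinite weight $W_n$, let $\hat\theta_{n,W}$ minimize $\bar g_n(\theta)'W_n\bar g_n(\theta)$ over $\Theta$, and put
\[
Q(\theta)=\tfrac12\bar g_n(\theta)'W_n\bar g_n(\theta)
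-\tfrac12\bar g_n(\hat\theta_{n,W})'W_n\bar g_n(\hat\theta_{n,W})\ge0 .
\]
When $W_n=I$, the minimizer is denoted by $\hat\theta_n$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Algorithm}

Step $t$ draws two independent batches, with replacement, from the sample. Let $\tilde G_t(\theta)$ be the average of $G(\cdot,\theta)$ over the first, and $\tilde g_t(\theta)$ the average of $g(\cdot,\theta)$ over the second. The second batch has fixed size $B_g$. For a symmetric preconditioner $P_n$, the update is
\begin{equation}\label{eq:update}
\theta_t^*=\theta_{t-1}^*-\gamma_tP_nD_t(\theta_{t-1}^*),
\qquad
D_t(\theta)=\tilde G_t(\theta)'W_n\tilde g_t(\theta).
\end{equation}
Because the batches are independent, $D_t(\theta)$ has conditional mean $\bar G_n(\theta)'W_n\bar g_n(\theta)=\nabla Q(\theta)$ given the sample and the past.

The \emph{first-order algorithm} uses $W_n=I$, $P_n=I$, and a fixed Jacobian batch size $B_G$. It reports $\bar\theta_N^*=N^{-1}\sum_{t=1}^N\theta_t^*$. Let $\F_0$ be generated by the sample and any randomization used to choose $\theta_0^*$, and let $\Pb^*$ denote probability given $\F_0$.

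\section{Asymptotic Theory}\label{sec:theory}

\begin{assumption}[Sampling and Learning Rates]\label{as:alg}
All batch indices are independent, uniform on $\{1,\ldots,n\}$, and independent of $\F_0$. The starting value is $\F_0$-measurable and satisfies $\|\theta_0^*\|\le M_0$ for a constant $M_0$. The learning rate is $\gamma_t=\gamma_0t^{-a}$, with $\gamma_0>0$ and $1/2<a<1$.
\end{assumption}

\begin{assumption}[Smoothness and Second Moments]\label{as:mom}
\leavevmode
\begin{enumerate}[label=(A2.\arabic*),leftmargin=*]
\item The set $\Theta$ is convex and almost surely contains the minimizer and the iterates. Each $g(z,\cdot)$ is twice continuously differentiable.
\item For some $\theta_o\in\operatorname{int}\Theta$, $\E g(z_i,\theta_o)=0$, the matrix $G_o=\E G(z_i,\theta_o)$ has full column rank, and $\Omega_o=\E[g(z_i,\theta_o)g(z_i,\theta_o)']$ is finite and positive definite.
\item For some $H$ with $\E H(z_i)^2<\infty$ and all $z,\theta,\tilde\theta$,
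\[
\|G(z,\theta)\|\le H(z),\qquad
\|G(z,\theta)-G(z,\tilde\theta)\|\le H(z)\|\theta-\tilde\theta\| .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Shape of the Criterion]\label{as:shape}
There are positive constants $\mu,\delta,M$ such that, with probability approaching one, the following hold for all $\theta\in\Theta$.
\begin{enumerate}[label=(A3.\arabic*),leftmargin=*]
\item\label{as:near} If $\|\theta-\hat\theta_{n,W}\|\le\delta$, then $\nabla^2Q(\theta)\ge\mu I$.
\item\label{as:far} If $\|\theta-\hat\theta_{n,W}\|\ge\delta$, then $Q(\theta)\ge\mu$ and $\|\nabla Q(\theta)\|^2\ge\mu$.
\item\label{as:growth} $\nabla^2Q(\theta)\le MI$ and $n^{-1}\sum_{i=1}^n\|g(z_i,\theta)\|^2\le M\{1+Q(\theta)\}$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the Original Assumptions]\label{rem:assumptions}
Assumptions 1--4 of \citet{SLIM} involve moments of order $2p$. They imply our assumptions, with $W_n=I$, for every $p\ge1$. Indeed, take $H$ to be the larger of their two envelopes. Their bound $n^{-1}\sum_i\|g(z_i,\theta)\|^{2p}\le M\{1+Q(\theta)^p\}$ gives the second part of \ref{as:growth} by Jensen's inequality, after changing $M$. The remaining conditions are among theirs.
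\end{remark}

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions~\ref{as:alg}--\ref{as:shape} hold for the first-order algorithm. There are events $E_n\in\sigma(z_1,\ldots,z_n)$ with $\Pb(E_n)\to1$ and a constant $C$ such that, for all $n,N\ge1$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:cons}
\Pb^*\Big(\sup_{t\ge N}\|\theta_t^*-\hat\theta_n\|\ge\varepsilon\Big)\mathbf 1_{E_n}
\le\frac{C}{\varepsilon^2}\big(N^{a-1}+N^{1-2a}\big).
\end{equation}
Moreover, $\theta_N^*\pto\theta_o$ and $\bar\theta_N^*\pto\theta_o$ as $n,N\to\infty$.
\end{theorem}

The right side of \eqref{eq:cons} tends to zero and does not involve $n$. Hence the theorem contains Theorem 1 of \citet{SLIM}, including its uniformity in the sample size.

To describe the limit distributions, put $\Delta=G(z_i,\theta_o)-G_o$. For a positive definite $W$, define
\begin{equation}\label{eq:Sigma}
J_W=G_o'WG_o,\qquad
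\Sigma_W=\frac1{B_g}\Big(G_o'W\Omega_oWG_o+\frac1{B_G}\E[\Delta'W\Omega_oW\Delta]\Big).
\end{equation}
Below, $Z$ is a standard normal vector and $\BM$ is an independent standard Wiener process, each of the appropriate dimension. The symbol $\wto$ denotes joint weak convergence, with the uniform norm over $r\in[0,1]$.

\begin{theorem}[Joint CLT and FCLT]\label{thm:fclt}
Let Assumptions~\ref{as:alg}--\ref{as:shape} hold for the first-order algorithm. If $n,N\to\infty$ and $N^{1-a}/n\to0$, then
\[
\begin{pmatrix}
\sqrt n(\hat\theta_n-\theta_o)\\[2pt]
N^{-1/2}\sum_{t=1}^{\lfloor Nr\rfloor}(\theta_t^*-\hat\theta_n)
\end{pmatrix}
\wto
\begin{pmatrix}
(G_o'G_o)^{-1}(G_o'\Omega_oG_o)^{1/2}Z\\[2pt]
(G_o'G_o)^{-1}\Sigma_I^{1/2}\BM(r)
\end{pmatrix}.
\]
In particular, taking $r=1$, the vectors $\sqrt n(\hat\theta_n-\theta_o)$ and $\sqrt N(\bar\theta_N^*-\hat\theta_n)$ converge jointly to independent normal vectors.
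\end{theorem}

This contains Theorems 2 and 3 of \citet{SLIM}, which require $p>1$ and $p>1/(1-a)$, respectively. Here $p=1$ suffices for both, whatever the value of $a$.

\begin{remark}[Comparison of Proofs]
The original proofs of Theorems 1--4 rest on Lemmas 1--13 of \citet{SLIM}. Ours differ in three places.
\begin{enumerate}[(i)]
\item Lemma~\ref{lem:track} and the identities \eqref{eq:idea} replace the coupling to a linear algorithm, the matrix-product estimates, and the Burkholder--H\"older bound for \eqref{eq:old}. These occupy their Lemmas 5--7 and 12.
\item Truncating the criterion makes it a supermartingale up to a summable correction. Maximal inequalities and a telescoping sum then replace the Robbins--Siegmund theorem, the analysis of last-exit times, and the induction for a pointwise rate in their Lemmas 3, 4, 10, and 11.
\item We evaluate the noise at $\theta_o$ and at the limiting weight. Its terms are then independent given the data, so the stable martingale limit theorem in their Lemma 13 is not needed.
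\end{enumerate}
No result of that paper is used below.
\end{remark}

\section{Efficient Estimation}\label{sec:efficient}

After $N$ first-order steps, draw $M_{\mathrm{MB}}$ fresh batches of size $B_g$, with moment averages $\tilde g^{(j)}(\theta)$. Let $v_n$ be either $0$ or $\bar g_n(\bar\theta_N^*)$, corresponding to the uncentered and centered weights of \citet{SLIM}. Put $h_j=\tilde g^{(j)}(\bar\theta_N^*)-v_n$ and $\Phi_n=\bar G_n(\bar\theta_N^*)$, and set
\begin{equation}\label{eq:weight}
W_n=\Big(\frac{B_g}{M_{\mathrm{MB}}}\sum_{j=1}^{M_{\mathrm{MB}}}h_jh_j'\Big)^{\dagger},
\qquad
P_n=(\Phi_n'W_n\Phi_n)^{\dagger},
\end{equation}
where $\dagger$ is the Moore--Penrose inverse. The \emph{refinement} runs \eqref{eq:update} with these matrices for $N<t\le T$, starting from $\theta_N^*$ or $\bar\theta_N^*$. Its Jacobian batch at step $N+s$ has size $b_s$, where $(b_s)$ is a fixed sequence of positive integers. For this stage, $B_G$ stands for $\lim_sb_s\in\mathbb N\cup\{\infty\}$, which is assumed to exist, and $1/\infty=0$.

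\begin{theorem}[Refinement]\label{thm:eff}
Let Assumptions~\ref{as:alg}--\ref{as:shape} hold for both stages, and put $L=T-N$. Suppose that $n,N,M_{\mathrm{MB}}\to\infty$, $N=O(L)$, $L^{1-a}/n\to0$, and $N^{2a-1}/n\to0$. Then, with $W=\Omega_o^{-1}$,
\[
\begin{pmatrix}
\sqrt n(\hat\theta_{n,W}-\theta_o)\\[2pt]
L^{-1/2}\sum_{t=N+1}^{N+\lfloor Lr\rfloor}(\theta_t^*-\hat\theta_{n,W})
\end{pmatrix}
\wto
\begin{pmatrix}
J_W^{-1/2}Z\\[2pt]
(J_W^{-1}\Sigma_WJ_W^{-1})^{1/2}\BM(r)
\end{pmatrix}.
\]
\end{theorem}

Here $J_W^{-1}\Sigma_WJ_W^{-1}=B_g^{-1}(J_W^{-1}+V_G/B_G)$, with $V_G=J_W^{-1}\E[\Delta'\Omega_o^{-1}\Delta]J_W^{-1}$. The argument in Remark~\ref{rem:assumptions} also applies to the weighted criterion, and the original condition $N^a/n=O(1)$ implies $N^{2a-1}/n\to0$. Thus Theorem~\ref{thm:eff} contains both parts of Theorem 4 of \citet{SLIM}.

\section{Conclusion}\label{sec:conclusion}

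The main limit theorems for SLIM follow from a descent inequality, Donsker's theorem for independent summands, and a deterministic bound on a stable recursion. The functional limit needs no more moments than the ordinary central limit theorem, so the moment condition places no restriction on the learning-rate exponent. We have not revisited the overidentification tests or the supplementary extensions in \citet{SLIM}. Since Lemma~\ref{lem:track} assumes nothing about the distribution of the noise, it may also be useful with dependent data.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Results}\label{app:main}

We use the notation and lemmas of Appendix~\ref{app:setup}. In particular, $x_t$ is the iterate minus the full-sample minimizer for the current stage, $Q_t=Q(\theta_t^*)$, and $V_t=Q_t\wedge\mu$.

\subsection{Proof of Theorem~\ref{thm:cons}}

Consider the stage starting at time $0$, and work on the event $E_n$ of Lemma~\ref{lem:sample}. There $\|x_0\|\le C$ and $Q_0\le C$. By \eqref{eq:descent},
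\[
1+\E^*Q_t\le(1+C\gamma_t^2)(1+\E^*Q_{t-1}).
\]
Since $\sum_t\gamma_t^2<\infty$, we get $\sup_t\E^*Q_t\le C$. Summing \eqref{eq:descent} then gives $\sum_{s\ge0}\gamma_{s+1}\E^*V_s\le C$.

There are at least $N/2$ indices $s$ with $\lfloor N/2\rfloor\le s<N$, and $\gamma_{s+1}\ge\gamma_N$ for each. One of them, which can be chosen as a function of $\F_0$, therefore satisfies $\E^*V_s\le CN^{a-1}$. By \eqref{eq:Q}, $V_t\ge(\mu/2)(\|x_t\|^2\wedge1)$. Applying \eqref{eq:ville} at this $s$ with $\lambda=\mu\varepsilon^2/2$ proves \eqref{eq:cons}.

Next, \eqref{eq:D} gives $\E^*\|D_t(\theta_{t-1}^*)\|\le C$, so $\E^*\|x_t\|\le C(1+t)$. With $k=\lceil\log N\rceil$, it follows that
\begin{equation}\label{eq:early}
\sum_{t=1}^k\|x_t\|=O_p(\log^2N).
\end{equation}
Hence $\|\bar\theta_N^*-\hat\theta_n\|\le N^{-1}\sum_{t=1}^k\|x_t\|+\sup_{t\ge k}\|x_t\|=o_p(1)$ by \eqref{eq:cons}. Also $x_N=o_p(1)$ by \eqref{eq:cons}, and $\hat\theta_n\pto\theta_o$ by Lemma~\ref{lem:sample}. \qed

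\subsection{Proof of Theorem~\ref{thm:fclt}}

Take $k=\lceil\log N\rceil$ and $T=N$. Theorem~\ref{thm:cons} gives $x_k=o_p(1)$, and $k^a\le N^{1-a}$ for large $N$. Thus Lemma~\ref{lem:linear} applies. The first $k$ steps are negligible by \eqref{eq:early} and by $\sum_{t=1}^k\|\xi_t^o\|=O_p(k)$, which follows from \eqref{eq:D} at $\theta_o$. Consequently,
\[
\max_{m\le N}\Big\|\sum_{t=1}^m x_t+J_I^{-1}\sum_{t=1}^m\xi_t^o\Big\|=o_p(\sqrt N).
\]
Combine this with \eqref{eq:gmm} and with Lemma~\ref{lem:noise}(i) for the stage starting at time $0$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

We first check the weight. By Theorem~\ref{thm:cons} and the envelope bounds, $\Phi_n\pto G_o$ and $v_n\pto0$. Put $h_j^o=\tilde g^{(j)}(\theta_o)$, and let $H_j$ be the average of $H$ over batch $j$. Then
\[
\|h_j-h_j^o\|\le H_j\|\bar\theta_N^*-\theta_o\|+\|v_n\|,
\qquad \E H_j^2\le\E H(z_i)^2,
\]
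so $M_{\mathrm{MB}}^{-1}\sum_j\|h_j-h_j^o\|^2\pto0$. Lemma~\ref{lem:noise}(ii) and Cauchy--Schwarz give $M_{\mathrm{MB}}^{-1}\sum_jh_jh_j'\pto\Omega_o/B_g$. Therefore $W_n\pto W=\Omega_o^{-1}$ and $P_n\pto J_W^{-1}$.

We next check the starting value. Since $T=O(L)$, we have $N^{1-a}/n\le T^{1-a}/n\to0$, so the preceding proof applies to the first stage. By \eqref{eq:boundary}, Theorem~\ref{thm:fclt}, and \eqref{eq:gmm}, respectively,
\[
\theta_N^*-\hat\theta_n=o_p(N^{1/2-a}),\qquad
\bar\theta_N^*-\hat\theta_n=O_p(N^{-1/2}),\qquad
\hat\theta_n-\hat\theta_{n,W}=O_p(n^{-1/2}).
\]
All three are $o_p(N^{1/2-a})$, because $a<1$ and $N^{2a-1}/n\to0$. For either starting value, the initial error of the refinement thus satisfies $x_N=o_p(1)$ and $N^a\|x_N\|^2=o_p(N^{1-a})$. Apply Lemma~\ref{lem:linear} with $k=N$, and conclude by \eqref{eq:gmm} and Lemma~\ref{lem:noise}(i). \qed

\section{Technical Setup and Supporting Lemmas}\label{app:setup}

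\subsection{Setup}

\paragraph{Stages.}
A \emph{stage} consists of the steps $k<t\le T$ of \eqref{eq:update}, where $k\ge0$ and $T$ are nonrandom. Its length is $L=T-k$; Lemmas~\ref{lem:sample} and~\ref{lem:descent} allow $T=\infty$. The Jacobian batch at step $k+s$ has size $b_s$, for a fixed sequence $b_s\to B_G$. Let $\F_t$ contain $\F_0$ and all draws made before step $t+1$. Then $\theta_k^*$, $W_n$, and $P_n$ are $\F_k$-measurable. The symbols $\Pb^*$ and $\E^*$ are conditional on $\F_k$. Under $\Pb^*$, each iterate takes finitely many values, so its moments are finite.

Limits are taken along any sequence on which $n\to\infty$, with $k$, $T$, and $M_{\mathrm{MB}}$ allowed to vary. Except in the deterministic Lemma~\ref{lem:track}, we maintain Assumptions~\ref{as:alg}--\ref{as:shape} and suppose that $W_n\pto W$ and $P_n\pto P$ for nonrandom positive definite $W$ and $P$.

\paragraph{Notation.}
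Positive constants $c,C$ may change between lines but do not depend on $n,k,t,T$, or $\theta$. Write $\hat\theta=\hat\theta_{n,W}$ and
\begin{gather*}
x_t=\theta_t^*-\hat\theta,\qquad Q_t=Q(\theta_t^*),\qquad V_t=Q_t\wedge\mu,\qquad
J_n=\bar G_n(\hat\theta)'W_n\bar G_n(\hat\theta),\\
D_t^o=\tilde G_t(\theta_o)'W\tilde g_t(\theta_o),\qquad
\xi_t^o=D_t^o-\bar G_n(\theta_o)'W\bar g_n(\theta_o),\qquad
S_m^o=\sum_{t=k+1}^m\xi_t^o .
\end{gather*}

\paragraph{Classical results.}
Besides laws of large numbers and the i.i.d.\ central limit theorem, we use the following facts.
\begin{enumerate}[(a)]
\item \emph{Ville's inequality.} A nonnegative supermartingale $(Y_t)_{t\ge s}$ satisfies $\Pb(\sup_tY_t\ge\lambda)\le\E Y_s/\lambda$.
\item \emph{Doob's inequality.} A square-integrable vector martingale satisfies $\E\max_{t\le T}\|Y_t\|^2\le4\E\|Y_T\|^2$.
\item \emph{Donsker's theorem for arrays} (\citealp{Prokhorov}; \citealp[Theorem VIII.3.33]{JS}). Let each row $\zeta_1,\ldots,\zeta_L$ of an array consist of independent centered random vectors, with $L\to\infty$. Suppose that the $\|\zeta_s\|^2$ are uniformly integrable over the array, and that $L^{-1}\sum_{s\le Lr}\operatorname{Var}(\zeta_s)\to r\Sigma$ for each $r\in[0,1]$. Then $L^{-1/2}\sum_{s\le Lr}\zeta_s\wto\Sigma^{1/2}\BM(r)$.
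\end{enumerate}

\subsection{Key Lemmas}

The first lemma collects facts that do not involve the iterates.

\begin{lemma}[Sample Bounds]\label{lem:sample}
We have $J_n\pto J_W$, $\bar g_n(\hat\theta)=O_p(n^{-1/2})$, and
\begin{equation}\label{eq:gmm}
\sqrt n(\hat\theta-\theta_o)=-J_W^{-1}G_o'W\sqrt n\,\bar g_n(\theta_o)+o_p(1).
\end{equation}
There are events $E_n$, determined by the sample, $W_n$, and $P_n$, with $\Pb(E_n)\to1$ and the following properties. On $E_n$, $\|\hat\theta\|\le C$, the eigenvalues of $P_n$ and $J_n$ lie in $[c,C]$, and for all $t>k$ and $\theta\in\Theta$, with $x=\theta-\hat\theta$,
\begin{gather}
Q(\theta)\le C\|x\|^2,\qquad \|x\|^2\le2Q(\theta)/\mu\ \text{ if }Q(\theta)<\mu,\label{eq:Q}\\
\|\nabla Q(\theta)\|^2\ge c\{Q(\theta)\wedge\mu\},\label{eq:PL}\\
\|\nabla Q(\theta)-J_nx\|\le C\|x\|\{\|x\|+\|\bar g_n(\hat\theta)\|\},\label{eq:lin}\\
\E^*\|D_t(\theta)\|^2\le C\{1+Q(\theta)\},\label{eq:D}\\
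\E^*\|D_t(\theta)-D_t^o\|^2\le C\{\|\theta-\theta_o\|^2+\|W_n-W\|^2\}.\label{eq:Dcont}
\end{gather}
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
On $E_n$, for times $t>k$ and $s\ge k$ in the stage and all $\lambda>0$,
\begin{gather}
\E^*[Q_t\mid\F_{t-1}]\le Q_{t-1}-c\gamma_tV_{t-1}+C\gamma_t^2(1+Q_{t-1}),\label{eq:descent}\\
\Pb^*\Big(\sup_{t\ge s}V_t\ge\lambda\Big)\le\lambda^{-1}\{\E^*V_s+C(s+1)^{1-2a}\}.\label{eq:ville}
\end{gather}
\end{lemma}

\begin{lemma}[Resampling Noise]\label{lem:noise}
\leavevmode
\begin{enumerate}[(i)]
\item If $n,L\to\infty$, then
$\big(\sqrt n\,\bar g_n(\theta_o),\,L^{-1/2}S^o_{k+\lfloor Lr\rfloor}\big)\wto\big(\Omega_o^{1/2}Z,\,\Sigma_W^{1/2}\BM(r)\big)$.
\item If $n,M_{\mathrm{MB}}\to\infty$, then
$M_{\mathrm{MB}}^{-1}\sum_j\tilde g^{(j)}(\theta_o)\tilde g^{(j)}(\theta_o)'\pto\Omega_o/B_g$.
\end{enumerate}
Both parts use only Assumptions~\ref{as:alg} and~\ref{as:mom}.
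\end{lemma}

The next lemma is the deterministic bound described in the introduction.

\begin{lemma}[Oscillation Bound]\label{lem:track}
Let $A$ be symmetric with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$, let $\ell$ be a positive integer, and let $1/\ell\le\eta_t\le1/\Lambda$. Suppose that vectors $y_t,R_t$ satisfy
\[
y_t=(I-\eta_tA)y_{t-1}+R_t-R_{t-1},\qquad k<t\le T.
\]
Put $\omega=\max\{\|R_t-R_s\|:k\le s,t\le T,\ |t-s|\le\ell\}$. Then
\[
\max_{k\le t\le T}\|y_t\|\le\|y_k\|+\Big(1+\frac{\Lambda+1}{\lambda}\Big)\omega .
\]
\end{lemma}

The last lemma combines the others and serves both algorithms.

\begin{lemma}[Linear Representation]\label{lem:linear}
Suppose that $n,k\to\infty$, $T=O(L)$, and $T^{1-a}/n\to0$. If $x_k=o_p(1)$ and $k^a\|x_k\|^2=o_p(T^{1-a})$, then
\begin{gather}
\max_{k\le t\le T}\|x_t\|/\gamma_t=o_p(\sqrt T),\label{eq:boundary}\\
\max_{k\le m\le T}\Big\|\sum_{t=k+1}^mx_t+J_W^{-1}S_m^o\Big\|=o_p(\sqrt T).\label{eq:rep}
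\end{gather}
\end{lemma}

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:sample}}

With probability approaching one, the inequalities in Assumption~\ref{as:shape} hold, the eigenvalues of $W_n$ and $P_n$ lie in $[c,C]$, and $n^{-1}\sum_i\{H(z_i)^2+\|g(z_i,\theta_o)\|^2\}\le C$. Work on this event. Then $\|\bar G_n\|\le C$, and $\bar g_n$ and $\bar G_n$ are $C$-Lipschitz.

Since $\hat\theta$ minimizes $Q$ over a convex set, $x'\nabla Q(\hat\theta)\ge0$. By \ref{as:near},
\begin{equation}\label{eq:near}
Q(\theta)\ge\mu\|x\|^2/2\quad\text{and}\quad x'\nabla Q(\theta)\ge\mu\|x\|^2
\qquad\text{if }\|x\|\le\delta .
\end{equation}
By \ref{as:far}, $Q(\theta)<\mu$ forces $\|x\|<\delta$. This proves the second part of \eqref{eq:Q}. Apply it at $\theta_o$, where $Q(\theta_o)\le C\|\bar g_n(\theta_o)\|^2=O_p(1/n)$, to get $\hat\theta-\theta_o=O_p(n^{-1/2})$. The Lipschitz bounds then give $\bar g_n(\hat\theta)=O_p(n^{-1/2})$ and $J_n\pto J_W$.

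Define $E_n$ by also requiring that $\hat\theta$ be interior, that $\|\hat\theta\|\le C$, and that the eigenvalues of $J_n$ lie in $[c,C]$. On $E_n$, $\nabla Q(\hat\theta)=0$, so \ref{as:growth} gives $Q(\theta)\le M\|x\|^2/2$. For $\|x\|\le\delta$, \eqref{eq:near} now yields $\|\nabla Q(\theta)\|^2\ge\mu^2\|x\|^2\ge cQ(\theta)$. Together with \ref{as:far}, this proves \eqref{eq:PL}.

Write $\hat G=\bar G_n(\hat\theta)$. Since $\hat G'W_n\bar g_n(\hat\theta)=0$,
\[
\nabla Q(\theta)-J_nx
=\{\bar G_n(\theta)-\hat G\}'W_n\bar g_n(\theta)
+\hat G'W_n\{\bar g_n(\theta)-\bar g_n(\hat\theta)-\hat Gx\},
\]
and the Lipschitz bounds give \eqref{eq:lin}. At $\theta=\theta_o$, that inequality says $\bar G_n(\theta_o)'W_n\bar g_n(\theta_o)+J_n(\hat\theta-\theta_o)=O_p(1/n)$, which implies \eqref{eq:gmm}.

Batch independence and Jensen's inequality bound $\E^*\|D_t(\theta)\|^2$ by $C$ times the product of $n^{-1}\sum_iH(z_i)^2$ and $n^{-1}\sum_i\|g(z_i,\theta)\|^2$. Thus \ref{as:growth} gives \eqref{eq:D}. Finally,
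\begin{align*}
D_t(\theta)-D_t^o
={}&\tilde G_t(\theta)'W_n\{\tilde g_t(\theta)-\tilde g_t(\theta_o)\}
+\{\tilde G_t(\theta)-\tilde G_t(\theta_o)\}'W_n\tilde g_t(\theta_o)\\
&+\tilde G_t(\theta_o)'(W_n-W)\tilde g_t(\theta_o).
\end{align*}
Each difference in braces is bounded by $\|\theta-\theta_o\|$ times a batch average of $H$. Batch independence and Jensen's inequality, applied to each term, give \eqref{eq:Dcont}. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

The segment between consecutive iterates lies in $\Theta$. Taylor's theorem and \ref{as:growth} give
\[
Q_t\le Q_{t-1}-\gamma_t\nabla Q(\theta_{t-1}^*)'P_nD_t(\theta_{t-1}^*)
+\tfrac M2\gamma_t^2\|P_nD_t(\theta_{t-1}^*)\|^2 .
\]
Take conditional expectations and use $cI\le P_n\le CI$, \eqref{eq:PL}, and \eqref{eq:D} to obtain \eqref{eq:descent}.

It follows that $\E^*[V_t\mid\F_{t-1}]\le V_{t-1}+C\gamma_t^2$. Indeed, if $Q_{t-1}<\mu$, use $V_t\le Q_t$ and \eqref{eq:descent}; otherwise, $V_t\le\mu=V_{t-1}$. Hence $V_t+C\sum_{u>t}\gamma_u^2$ is a nonnegative supermartingale, and Ville's inequality gives \eqref{eq:ville}. \qed

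\subsection{Proof of Lemma~\ref{lem:noise}}

Let $U(z)=\|g(z,\theta_o)\|^2+\|G(z,\theta_o)\|^2$. By the strong law, for almost every data sequence, the empirical first and second moments of $g(z_i,\theta_o)$ and $G(z_i,\theta_o)$ converge to their population values. So do the empirical means of $U\mathbf 1\{U>K\}$, for every integer $K$. Fix such a sequence and argue conditionally on it.

The value of $U$ at a single resampled observation is uniformly integrable in $n$. Uniform integrability is preserved by averages and by products of independent variables. By Jensen's inequality, $\|\tilde g_t(\theta_o)\|^2$ and $\|\tilde G_t(\theta_o)\|^2$ are therefore uniformly integrable over $n$ and $t$, and hence so are $\|D_t^o\|^2$ and $\|\xi_t^o\|^2$.

Because $\bar g_n(\theta_o)\to0$, we have $\Gamma_n:=\E^*[\tilde g_t(\theta_o)\tilde g_t(\theta_o)']\to\Omega_o/B_g$. The weak law for independent, uniformly integrable summands gives (ii) conditionally. Bounded convergence removes the conditioning.

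For (i), the $\xi_t^o$ are conditionally independent and centered, and $\E^*D_t^o\to0$. With $\Delta_i=G(z_i,\theta_o)-\bar G_n(\theta_o)$, batch independence gives
\[
\E^*[D_{k+s}^o(D_{k+s}^o)']
=\bar G_n(\theta_o)'W\Gamma_nW\bar G_n(\theta_o)
+\frac1{b_s}\cdot\frac1n\sum_{i=1}^n\Delta_i'W\Gamma_nW\Delta_i .
\]
Since $L^{-1}\sum_{s\le Lr}b_s^{-1}\to r/B_G$, the normalized variances sum to $r\Sigma_W$ in the limit. By Donsker's theorem, $Y(r):=L^{-1/2}S^o_{k+\lfloor Lr\rfloor}$ converges conditionally to $\Sigma_W^{1/2}\BM(r)$.

This limit is the same for almost every data sequence. For bounded continuous $f$ and $h$, bounded convergence therefore gives
\[
\E\big[f(\sqrt n\,\bar g_n(\theta_o))\,h(Y)\big]
-\E f(\sqrt n\,\bar g_n(\theta_o))\;\E h(\Sigma_W^{1/2}\BM)\to0 .
\]
The central limit theorem for $\sqrt n\,\bar g_n(\theta_o)$ now yields joint convergence with independent limits. \qed

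\subsection{Proof of Lemma~\ref{lem:track}}

Set $R_t=R_k$ for $t<k$, and let $\bar R_t=\ell^{-1}\sum_{j=0}^{\ell-1}R_{t-j}$. Then
\[
\|R_t-\bar R_t\|\le\omega,\qquad
\|\bar R_t-\bar R_{t-1}\|=\|R_t-R_{t-\ell}\|/\ell\le\eta_t\omega .
\]
The vectors $u_t=y_t-(R_t-\bar R_t)$ satisfy $u_k=y_k$ and
\[
u_t=(I-\eta_tA)u_{t-1}-\eta_tA(R_{t-1}-\bar R_{t-1})+(\bar R_t-\bar R_{t-1}).
\]
Hence
\[
\|u_t\|\le(1-\lambda\eta_t)\|u_{t-1}\|+\eta_t(\Lambda+1)\omega
\le\max\{\|u_{t-1}\|,(\Lambda+1)\omega/\lambda\}.
\]
The claim follows by induction and $\|y_t\|\le\|u_t\|+\omega$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Work on $E_n$, with $k$ large. Put $\rho_t=1/\gamma_t-1/\gamma_{t-1}$, so that $0\le\rho_t\le Ct^{a-1}$ for $t>k$.

\medskip
\noindent\textit{Step 1: the sum of squared errors.}
Let $\chi_t$ be the indicator that $Q_s<\mu$ for all $k\le s\le t$. By \eqref{eq:ville} and \eqref{eq:Q},
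\[
\Pb^*(\chi_T=0)\le C(\|x_k\|^2+k^{1-2a})=o_p(1).
\]
Thus all the $\chi_t$ equal one with probability approaching one.

Put $e_t=\E^*[\chi_tQ_t]$. Since $\chi_t\le\chi_{t-1}$, \eqref{eq:descent} gives $e_t\le(1-c\gamma_t)e_{t-1}+C\gamma_t^2$. Divide by $\gamma_t$ and use $\rho_t\le c/2$ to get
\[
\frac c2\,e_{t-1}\le\frac{e_{t-1}}{\gamma_{t-1}}-\frac{e_t}{\gamma_t}+C\gamma_t .
\]
Summing over $k<t\le T$ and using \eqref{eq:Q},
\begin{equation}\label{eq:energy}
\sum_{t=k}^{T-1}\E^*[\chi_t\|x_t\|^2]\le C(k^a\|x_k\|^2+T^{1-a})=O_p(T^{1-a}).
\end{equation}
By the conditional Markov inequality, $X:=\sum_{t=k}^{T-1}\|x_t\|^2=O_p(T^{1-a})$.

\medskip
\noindent\textit{Step 2: the driving path.}
Define
\[
S_m=\sum_{t=k+1}^m\{D_t(\theta_{t-1}^*)-J_nx_{t-1}-\rho_tP_n^{-1}x_{t-1}\}.
\]
With $\xi_t=D_t(\theta_{t-1}^*)-\nabla Q(\theta_{t-1}^*)$,
\[
S_m-S_m^o=\sum_{t=k+1}^m(\xi_t-\xi_t^o)
+\sum_{t=k+1}^m\{\nabla Q(\theta_{t-1}^*)-J_nx_{t-1}\}
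-P_n^{-1}\sum_{t=k+1}^m\rho_tx_{t-1}.
\]
In the first sum, we may insert $\chi_{t-1}$ by Step 1. The difference $\xi_t-\xi_t^o$ is $D_t(\theta_{t-1}^*)-D_t^o$ minus its mean given $\F_{t-1}$. Doob's inequality, \eqref{eq:Dcont}, and \eqref{eq:energy} therefore give
\[
\E^*\max_{m\le T}\Big\|\sum_{t=k+1}^m\chi_{t-1}(\xi_t-\xi_t^o)\Big\|^2
\le O_p(T^{1-a})+CT\{\|\hat\theta-\theta_o\|^2+\|W_n-W\|^2\}=o_p(T).
\]
By \eqref{eq:lin} and Cauchy--Schwarz, the second sum is bounded for every $m$ by
\[
CX+C\|\bar g_n(\hat\theta)\|\sqrt{TX}
=O_p(T^{1-a})+\sqrt T\,O_p\big(\sqrt{T^{1-a}/n}\,\big).
\]
The third is bounded by $C(\sum_{t\le T}t^{2a-2})^{1/2}\sqrt X=O_p(T^{a/2})$. Since $1/2<a<1$ and $T^{1-a}/n\to0$,
\begin{equation}\label{eq:SS}
\max_{k\le m\le T}\|S_m-S_m^o\|=o_p(\sqrt T).
\end{equation}

Let $\ell=\lceil1/\gamma_T\rceil$, so that $\ell=O(T^a)=o(L)$. By \eqref{eq:SS} and Lemma~\ref{lem:noise}(i), $L^{-1/2}S_{k+\lfloor Lr\rfloor}$ converges weakly, in the uniform norm, to a process with continuous paths. Its oscillation over intervals of length $\ell/L\to0$ thus vanishes in probability:
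\begin{equation}\label{eq:osc}
\max_{|t-s|\le\ell}\|S_t-S_s\|=o_p(\sqrt T).
\end{equation}

\medskip
\noindent\textit{Step 3: the two identities.}
Put $y_t=x_t/\gamma_t$. Dividing \eqref{eq:update} by $\gamma_t$ gives $y_t=y_{t-1}+\rho_tx_{t-1}-P_nD_t(\theta_{t-1}^*)$, that is,
\begin{equation}\label{eq:key}
y_t=y_{t-1}-P_nJ_nx_{t-1}-P_n(S_t-S_{t-1}).
\end{equation}
Since $x_{t-1}=\gamma_{t-1}y_{t-1}$, the vectors $P_n^{-1/2}y_t$ satisfy the recursion of Lemma~\ref{lem:track} with
\[
A=P_n^{1/2}J_nP_n^{1/2},\qquad \eta_t=\gamma_{t-1},\qquad R_t=-P_n^{1/2}S_t .
\]
The eigenvalues of $A$ lie in $[c,C]$, and $1/\ell\le\eta_t\le\gamma_k\to0$, so the lemma applies. Moreover, $\|y_k\|^2\le CT^ak^a\|x_k\|^2=o_p(T)$. Lemma~\ref{lem:track} and \eqref{eq:osc} give $\max_t\|y_t\|=o_p(\sqrt T)$, which is \eqref{eq:boundary}.

Summing \eqref{eq:key} gives
\[
J_n\sum_{t=k}^{m-1}x_t+S_m=P_n^{-1}(y_k-y_m)=o_p(\sqrt T),
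\]
uniformly in $m$. Shifting the sum to $k<t\le m$ changes it by $\gamma_my_m-\gamma_ky_k$, which is also uniformly $o_p(\sqrt T)$. Finally, use \eqref{eq:SS}, $J_n^{-1}\pto J_W^{-1}$, and $\max_m\|S_m^o\|=O_p(\sqrt T)$ to obtain \eqref{eq:rep}. \qed

\end{document}
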